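\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Finite-order wave absorbers and the optimal stability margin of a vehicular platoon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper determines how large a stability margin a symmetric bidirectional platoon can obtain from a wave absorber with only $m$ states. The $N$ followers are identical, have two integrators in the loop, satisfy stability and damping conditions, and have an irrational wave transfer function. The velocity of the leader is set by a linear filter of the gap behind it. The best margin over all such filters is of order $\frac{m+1}{N}\ln\frac{N}{m+1}$ once $N/(m+1)$ exceeds a constant. It is asymptotic to $\frac{cm}{2N}\ln\frac Nm$ when $m\to\infty$ and $m/N\to0$, where $c$ is the wave speed. Both rates are reached by absorbers that do not know $N$ and keep the platoon string stable, uniformly in $N$ and $m$. For a fixed order at which the Pad\'e absorber is nondegenerate and has a stable reflection coefficient, the optimum is found up to $o(1/N)$. In particular, one static gain on the leader raises the margin from order $1/N^2$ to order $(\ln N)/N$.
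\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{Stability margin of platoons}
The \emph{stability margin} of a platoon is the decay rate of its slowest mode. Under symmetric bidirectional control it falls as $1/N^2$ with the number of vehicles \cite{Barooah2009,Hao2011a}.

The usual remedies modify the controller of every vehicle. For vehicles that know the reference velocity, \cite{Barooah2009} obtained a margin of order $1/N$ by a slight mistuning of the gains. A fixed asymmetry makes the margin independent of $N$ \cite{Hao2011b}, but \cite{Herman2014} showed that with two integrators in the loop it also makes the $H_\infty$ norm grow exponentially. Different asymmetries in the position and velocity couplings were examined in \cite{Herman2015,Herman2016}. Action at the ends alone can be very weak: a lossless chain with friction at its ends has a spectral gap of order $1/N^3$ \cite{Becker2020}.

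\subsection{Wave absorption and its approximation}
Martinec, Herman, Hur\'ak and \v{S}ebek \cite{Martinec2013} carried the wave-based control of \cite{OConnor2007} over to platoons. The followers stay symmetric, and an end vehicle absorbs the arriving wave with the help of the \emph{wave transfer function}. Stability and string stability of the exact absorber are treated in \cite{Martinec2013,Martinec2016}, and the link to impedance matching in \cite{Hurak2015}. The wave transfer function contains a square root, so an implementation must approximate it. In \cite{Martinec2013} this is done by a continued fraction and a truncation, with the accuracy judged by simulation.

Rational approximation of a square root is also the basis of absorbing boundary conditions in numerical analysis. Pad\'e conditions were introduced in \cite{Engquist1977}, products of elementary reflection coefficients were used in \cite{Higdon1986}, well-posedness was characterized in \cite{Trefethen1986}, and near-optimal approximants were built in \cite{Druskin2016}. The aim there is a small reflection, rather than the position of the closed-loop poles. For the square root of a rational function, Pad\'e approximants can have a bounded number of spurious poles; see \cite{Stahl1996,Stahl1998} for these poles and their removal. That a reflection decaying like a power puts poles on logarithmic curves is familiar from scattering theory \cite{Zworski1987}.

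\subsection{Objective of the paper}
The question of this paper is how much stability margin each state of the absorber buys, and whether another controller on the leader could use the same states better. To our knowledge it has not been studied, even for a static absorber.

Under the assumptions of Section~\ref{sec:model}, the paper gives the following: a)~an upper bound on the margin for every linear leader controller of order $m$, including those tuned to $N$, valid for $m$ up to a constant fraction of $N$; b)~string stable absorbers, independent of $N$, that meet this bound up to a constant factor, and asymptotically when $1\ll m\ll N$; c)~the first two terms of the optimum at every regular fixed order, which includes all orders for PD-controlled vehicles; and d)~a proof that sharing the states between the two platoon ends does not change the leading term when $1\ll m\ll N$.

Section~\ref{sec:model} states the model. Section~\ref{sec:refl} describes the closed loop through a reflection coefficient. Section~\ref{sec:main} presents the results and Section~\ref{sec:ex} evaluates them for two vehicle models. The proofs are in the three appendices.

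\section{MODEL OF THE PLATOON}
\label{sec:model}

\subsection{The followers}
Let $X_n(s)$ be the deviation of vehicle $n$ from its nominal trajectory. The leader has index $0$, and the followers obey
\begin{equation}
X_n=M(s)\,(X_{n-1}-2X_n+X_{n+1}),\quad 1\le n\le N,
\label{eq:foll}
\end{equation}
where $X_{N+1}:=X_N$ expresses the free rear end. The open loop $M$ is the product of the vehicle model and its local controller. We write
\[
M(s)=\frac{\mu(s)}{s^2},\qquad \mu=\frac{\beta}{\delta},
\]
with real polynomials $\beta,\delta$, where $\delta$ is monic of degree $d$ and $\deg\beta\le d+1$. Three assumptions hold throughout.
\begin{itemize}
\item[(A1)] The polynomials $\delta$ and $s^2\delta+\lambda\beta$, $0<\lambda\le4$, have all their zeros in $\Re s<0$.
\item[(A2)] $\mu(s)=c^2(1+\tau s+O(s^2))$ with $c>0$ and $\tau>0$.
\item[(A3)] $1+4M$ is not the square of a rational function.
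\end{itemize}
By (A1), the platoon without an absorber is stable at every length. In (A2), $c$ is the wave speed in vehicles per second and $\tau$ measures the damping of long waves. Assumption (A3) says that the wave transfer function is irrational.

\subsection{The leader}
As in \cite{Martinec2013}, the leader executes its commanded motion exactly. Its velocity is
\begin{equation}
sX_0=U-Y(s)\,(X_0-X_1),
\label{eq:lead}
\end{equation}
where $U$ is the velocity command. An \emph{absorber of order} $m$ is any real proper rational function $Y=p/q$, with $p,q$ coprime and $\deg q=m$. It need not be stable, nor close to the exact absorber. The number of its free coefficients is denoted by
\[
k=2m+1.
\]

The characteristic polynomial $\psi_n$ of $n$ followers behind a fixed leader satisfies $\psi_0=1$, $\psi_1=s^2\delta+\beta$ and
\begin{equation}
\psi_{n+1}=(s^2\delta+2\beta)\psi_n-\beta^2\psi_{n-1}.
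\label{eq:rec}
\end{equation}
Moreover, $X_n=\beta^n\psi_{N-n}X_0/\psi_N$. The characteristic polynomial of (\ref{eq:foll})--(\ref{eq:lead}) is therefore
\begin{equation}
(sq+p)\psi_N-p\beta\psi_{N-1}=s\,\chi(s).
\label{eq:char}
\end{equation}
The factor $s$ belongs to a translation of the whole platoon, which affects neither gaps nor velocities. We call the zeros of $\chi$ the closed-loop poles and define
\begin{align*}
\sigma(N,Y)&=-\max\{\Re s:\chi(s)=0\},\\
\sigma^*(N,m)&=\sup\{\sigma(N,Y): Y\text{ has order at most }m\}.
\end{align*}

\section{REFLECTION OF THE WAVE ON A FINITE-ORDER ABSORBER}
\label{sec:refl}

\subsection{Properties of the wave transfer function}
Fix $\rho>0$ such that $\delta\,(s^2\delta+4\beta)$ has no zero in the half-plane $\Pi=\{\Re s\ge-\rho/2\}$. On $\Pi$ define
\begin{equation}
Z=\sqrt{\frac{s^2}{4}+\mu},\quad Z(0)=c,\qquad G=\frac{Z-s/2}{Z+s/2}.
\end{equation}
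The function $Z$ is analytic and nonzero on $\Pi$, and $Z/s$ is analytic at infinity with value $1/2$. Since $G+1/G=2+1/M$ and $G(\infty)=0$, $G$ is the wave transfer function of \cite{Martinec2013}.

Let $\Re s\ge0$ and $s\ne0$. By (A1), $(Z/s)^2=1/4+M$ avoids $(-\infty,0]$. Hence $\Re(Z/s)>0$ and $|G|<1$. Near the origin,
\begin{equation}
G=e^{-\theta},\qquad \theta(s)=\frac sc-\frac{\tau s^2}{2c}+O(s^3).
\label{eq:theta}
\end{equation}
We can thus fix $0<r_0<\min\{1,\rho/2,1/(2\tau)\}$ such that, for $|s|\le r_0$ and $x=\Re s$,
\begin{equation}
\Big|\theta'-\frac1c\Big|\le\frac1{4c},\qquad
\Re\theta\ge\frac{x-\tau x^2}{c}+\frac{\tau|s|^2}{4c}.
\label{eq:near}
\end{equation}
By compactness there is $\varepsilon\in(0,\rho/2)$ such that $Z+s/2\neq0$ for $\Re s\ge-\varepsilon$ and
\begin{equation}
|G(s)|\le e^{-\varepsilon}\quad\text{if }\Re s\ge-\varepsilon,\ |s|\ge r_0.
\label{eq:far}
\end{equation}

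\subsection{The reflection coefficient}
The exact absorbing law $X_0=GX_1$ is (\ref{eq:lead}) with $U=0$ and
\[
Y_*=\frac{sG}{1-G}=Z-\frac s2 .
\]
For an arbitrary absorber put
\begin{equation}
a=p+q\Big(\frac s2+Z\Big),\quad b=p+q\Big(\frac s2-Z\Big),\quad R=\frac ba .
\label{eq:R}
\end{equation}
We call $R$ the \emph{reflection coefficient} and
\[
\Phi=R\,G^{2N}
\]
the \emph{round-trip gain}. Properness of $Y$ gives $R(\infty)=0$. Since $p,q$ are coprime and $Z\ne0$, the functions $a,b$ have no common zero in $\Pi$. The zeros of $a$ in $\Pi$ are therefore exactly the poles of $R$.

The characteristic roots of (\ref{eq:rec}) are $\Lambda=\delta\,(Z+s/2)^2=\beta/G$ and $\Lambda G^2$, which gives $\psi_n=\Lambda^n(1+G^{2n+1})/(1+G)$. Substitution into (\ref{eq:char}) and (\ref{eq:lead}) yields
\begin{align}
\chi&=\frac{\Lambda^N}{2Z}\,(a-bG^{2N})=\frac{\Lambda^Na}{2Z}\,(1-\Phi),
\label{eq:chi}\\
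\frac{sX_n}{U}&=\frac{(1-R)\,(G^n+G^{2N+1-n})}{(1+G)\,(1-\Phi)}.
\label{eq:T}
\end{align}

Equation (\ref{eq:chi}) explains (A3). If (A3) fails, then $Y_*$ is itself a finite-order absorber. It has $R=0$ and a margin of at least $\varepsilon$ for every $N$.

\subsection{The continued-fraction approximation}
A law $X_0=FX_1$ corresponds to $Y=sF/(1-F)$ and $R=(F-G)/(1-FG)$, a formula of the type derived in \cite{Martinec2016}. The continued fraction of \cite{Martinec2013} is $F_0=1$, $F_l=1/(2+1/M-F_{l-1})$. Each step multiplies $R$ by $G^2$, so
\[
R=G^{2l},\qquad \Phi=G^{2(N+l)}.
\]
Long waves are thus reflected completely, after a delay of $2l/c$. The closed loop has a pole at the origin and, by (\ref{eq:theta}), a pair of poles with real part asymptotic to $-\tau c^2\pi^2/(2(N+l)^2)$. The related fact that truncating a domain amounts to Pad\'e approximation at infinity appears in \cite{Gander2023}.

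The simulations of \cite{Martinec2013} avoid this echo by cutting off the impulse response before it returns. A rational absorber needs a different approximation.

\section{OPTIMAL FINITE-ORDER ABSORBER}
\label{sec:main}

\subsection{Absorbers of arbitrary order}

\begin{theorem}
\label{th:1}
Assume (A1)--(A3). There are constants $g$, $K_0$ and $K_1$, depending only on $M$, and absorbers $Y_m$ of order at most $m$, independent of $N$, such that the following holds for all $m\ge0$ and $N\ge K_0k$, where $k=2m+1$.

i) Every absorber $Y$ of order at most $m$ satisfies
\begin{equation}
\sigma(N,Y)\le\frac{c\,(k+d)}{4N}\Big(\ln\frac Nk+K_1\Big).
\label{eq:upper}
\end{equation}

ii) With $\nu=\max\{1,k-g\}$,
\begin{equation}
\sigma(N,Y_m)\ge\frac{c\,\nu}{4N}\Big(\ln\frac Nk-K_1\Big)>0.
\label{eq:lower}
\end{equation}

iii) With $Y_m$, the platoon is $L_2$ string stable, uniformly in $m$: $\|sX_n/U\|_\infty\le K_1$ for $0\le n\le N$.
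\end{theorem}

Part i) is proved in \ref{app:upper}, and parts ii) and iii) in \ref{app:design}. Since $\nu\ge k/(g+1)$, the optimal margin has order $(k/N)\ln(N/k)$ as soon as $N/k$ is large enough. Moreover,
\begin{equation}
\sigma^*(N,m)\sim\frac{c\,m}{2N}\ln\frac Nm\qquad(m\to\infty,\ m/N\to0).
\label{eq:law}
\end{equation}
The vehicle dynamics enters (\ref{eq:law}) only through the wave speed.

The law has a simple interpretation. A round trip lasts $2N/c$, and the followers act on it as a narrow low-pass filter. With $k$ coefficients, the reflection can be made about as small as $|s|^k$. The worst frequency is then of order $\sqrt{k/N}$, and one round trip reduces it by roughly $(k/N)^{k/2}$. Part i) says that no other use of the coefficients does essentially better.

The law can also be inverted. If $(\ln N)/N\ll\sigma\ll1$, the least order that achieves the margin $\sigma$ is asymptotic to $2N\sigma/(c\ln(1/\sigma))$. For a margin bounded away from zero, an order proportional to $N$ is necessary and sufficient.

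\subsection{Absorbers of fixed order}
We call the order $m$ \emph{regular} if some absorber of order exactly $m$ has a reflection coefficient with no pole in $\Re s\ge0$ and with
\begin{equation}
R(s)=\gamma s^{k}+O(s^{k+1}),\qquad\gamma\ne0.
\label{eq:gamma}
\end{equation}
This absorber is the $[m/m]$ Pad\'e approximant of $Y_*$ at $s=0$. Define the weighted Chebyshev constant
\[
E_k=\min_{P}\ \max_{y\in\mathbb R}|P(y)|\,e^{-y^2},
\]
where $P$ ranges over the monic complex polynomials of degree $k$. For example, $E_1=(2e)^{-1/2}$.

\begin{theorem}
\label{th:2}
Assume (A1)--(A3), and let $m$ be a fixed regular order. As $N\to\infty$,
\begin{equation}
\sigma^*(N,m)=\frac{c}{4N}\Big(k\ln\frac{\tau N}{c}-2\ln(|\gamma|E_k)+o(1)\Big).
\label{eq:fixed}
\end{equation}
The margin of the Pad\'e absorber itself is given by the same expression with $E_k$ replaced by $(k/(2e))^{k/2}$.
\end{theorem}

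The proof is in \ref{app:fixed}. At a regular order, knowledge of the platoon length is thus worth only $O(1/N)$.

Consider the static absorber $Y=c$. For $\Re s\ge0$, $s\neq0$, the quotient $a/s=c/s+1/2+Z/s$ has positive real part, and $a(0)=2c$. Hence $R$ has no pole in $\Re s\ge0$. Also $R=(1-c\tau)s/(4c)+O(s^2)$. If $c\tau\ne1$, the order $0$ is regular and
\begin{equation}
\sigma^*(N,0)=\frac{c}{4N}\Big(\ln\frac{32e\,c\tau N}{(1-c\tau)^2}+o(1)\Big).
\label{eq:static}
\end{equation}
The gain $Y=c$ attains (\ref{eq:static}).

\subsection{Two-sided absorbers}
Replace the free end by a vehicle $N+1$ that obeys $sX_{N+1}=U+Y_{\rm r}(X_N-X_{N+1})$. Let the leader use $Y_{\rm f}$, and let the two orders add up to at most $m$. The characteristic polynomial is $s\chi_2$, where
\[
\chi_2=\frac{\Lambda^N}{2Z}\,(a_{\rm f}a_{\rm r}-b_{\rm f}b_{\rm r}G^{2N}).
\]
Indeed, both sides satisfy (\ref{eq:rec}) as sequences in $N$, and they agree for $N=0,1$.

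The product $R_{\rm f}R_{\rm r}$ is the reflection coefficient of the single absorber
\[
Y=\frac{Y_{\rm f}Y_{\rm r}+\mu}{Y_{\rm f}+Y_{\rm r}+s},
\]
whose order is at most $m+d+1$. The zeros of $1-\Phi$ found in \ref{app:upper} for this $Y$ are zeros of $\chi_2$. So Theorem~\ref{th:1}~i) applies with $m+d+1$ in place of $m$.

Conversely, for $Y_{\rm f}=Y_m$ and $Y_{\rm r}=c$, the product $R_{\rm f}R_{\rm r}$ satisfies (\ref{eq:Rbound}), and the proof of (\ref{eq:lower}) is unchanged. The best two-sided margin with $m$ states in total therefore also obeys (\ref{eq:law}).

\section{EXAMPLES}
\label{sec:ex}

\subsection{Double integrator with a PD controller}
Let $\mu=c^2(1+\tau s)$ with $c,\tau>0$. Then (A1) and (A2) hold, and (A3) means $c\tau\ne1$. In this case every order is regular.

To see this, put $\ell=c(1+\tau s/2)$, $p_0=c$, $q_0=1$ and
\begin{equation}
\begin{aligned}
p_{m+1}&=(\ell-s/2)\,p_m+\mu\, q_m,\\
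q_{m+1}&=p_m+(\ell+s/2)\,q_m .
\end{aligned}
\label{eq:pd}
\end{equation}
By induction, $\deg p_m\le\deg q_m=m$ and
\[
a_m=\Big(c+\frac s2+Z\Big)(\ell+Z)^m,\quad
b_m=\Big(c+\frac s2-Z\Big)(\ell-Z)^m .
\]
We have $\ell^2-Z^2=(c^2\tau^2-1)s^2/4$ and $(c+s/2)^2-Z^2=c(1-c\tau)s$. Hence $a_mb_m=p_m^2+sp_mq_m-\mu q_m^2$ is a nonzero multiple of $s^k$, while $a_m(0)\ne0$. It follows that $p_m,q_m$ are coprime and that $a_m$ has no zero in $\Pi$. Equation (\ref{eq:gamma}) holds with
\[
\gamma=\frac{1-c\tau}{4c}\left(\frac{c^2\tau^2-1}{16c^2}\right)^{m}.
\]
For fixed $m$, each step of (\ref{eq:pd}) adds one state and $c\ln N/(2N)+O(1/N)$ to the margin.

\subsection{Vehicle with friction and a PI controller}
The model of \cite{Martinec2013} has $\mu=(k_{\rm p}s+k_{\rm i})/(s+\xi)$ with positive parameters. It satisfies (A1) and (A2) when $\xi k_{\rm p}>k_{\rm i}$. It then satisfies (A3) as well, because $1+4M$ has a simple pole at $-\xi$.

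For the values $k_{\rm p}=k_{\rm i}=\xi=4$ used there, $c=1$ and $\tau=3/4$. Equation (\ref{eq:static}) becomes
\[
\sigma^*(N,0)=\frac{\ln(384\,e\,N)+o(1)}{4N},
\]
and the unit gain $Y=1$ attains it.

The order $1$ is not regular for these values. Here $Y_*=1-s/8-5s^2/128+O(s^3)$, with the Pad\'e approximant $(16-7s)/(16-5s)$. Both $a$ and $\chi$ are positive at $s=0$ and negative for large real $s$. This absorber therefore destabilizes the platoon at every length, which shows why \ref{app:design} has to correct the Pad\'e approximant.

\section{CONCLUSIONS}
For platoons satisfying (A1)--(A3), the order of the leader's controller limits the stability margin according to the law (\ref{eq:law}). Corrected Pad\'e absorbers reach this limit without knowledge of $N$ and without loss of string stability. In this sense, absorbing the wave is an asymptotically optimal use of the leader's states.

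The results assume an exactly known model, ideal velocity control of the absorbing vehicle and a finite-dimensional linear time-invariant controller. Sampled FIR filters are not covered. At a fixed irregular order, Theorem~\ref{th:1} gives the rate $(\ln N)/N$, but its exact coefficient is not determined here.

\appendix

\section{Upper bound on the stability margin}
\label{app:upper}
In the first two appendices, $K$ denotes positive constants that depend only on $M$ and may change from line to line. Here $Y$ is any absorber of order at most $m$.

We use the following consequence of a theorem of P\'olya \cite{Polya1928}. If $P$ is a monic complex polynomial of degree $n\ge1$, then the set $\{|P|\le\eta^n\}$ meets every straight line in a set of length at most $4\eta$.

\begin{lemma}
\label{lem:small}
Let $0<\eta\le1$. On every vertical segment in $|s|\le r_0$, outside a set of length at most $4\eta$,
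\[
\big|\ln|R(s)|\big|\le(k+d)\ln(1/\eta)+Kk .
\]
\end{lemma}

\begin{proof}
Put $\tilde p=p+sq/2$, and scale the pair $(\tilde p,q)$ so that its largest coefficient has modulus one. The function
\[
\Delta=\delta ab=\delta\,(p^2+spq)-\beta q^2
\]
is a polynomial of degree at most $k+d$. We first show that
\begin{equation}
\max_{|s|=1}|\Delta|\ge e^{-Kk}.
\label{eq:Delta}
\end{equation}
Recall that for polynomials of degree $O(k)$, the largest coefficient and the maximum on a fixed circle agree up to a factor $e^{Kk}$.

By (A3), $Z^2$ has a zero or a pole of odd order at some $s_1\in\mathbb C$. Put $s=s_1+t^2$. Then $Z^2=\hat Z(t)^2$, where $\hat Z$ is odd, and analytic and nonzero on some punctured disc $0<|t|\le2t_0$. Fix an even $l\ge0$ such that $t^l\hat Z$ is analytic at $0$, and let $W(t)=t^l(\tilde p+q\hat Z)$.

The even and odd parts of $W$ are $t^l\tilde p$ and $t^lq\hat Z$. Hence $|W(t_1)|\ge e^{-Kk}$ at some point with $|t_1|=t_0$. On $|t|\le2t_0$ we have $\ln|W|\le L$ with $L=Kk$. The function $L-\ln|W|$ is nonnegative and superharmonic. By the Poisson formula, its mean over $|t|=2t_0$ is at most three times its value at $t_1$.

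The mean of $\ln|W(t)|$ over this circle is therefore at least $-Kk$, and $\ln|W(-t)|$ has the same mean. Since $W(t)W(-t)=t^{2l}\Delta/\delta$, inequality (\ref{eq:Delta}) follows.

Now write $\Delta=\Delta_1\Delta_2$, where $\Delta_1$ is monic and contains exactly the zeros of modulus at most $2$. On $|s|\le1$,
\[
|\Delta|\le3^{k+d}|\Delta_2(0)|,\qquad|\Delta_2|\ge2^{-k-d}|\Delta_2(0)| .
\]
With (\ref{eq:Delta}), this gives $|\Delta_2|\ge e^{-Kk}$ there. By P\'olya's theorem, $|\Delta_1|\ge\eta^{k+d}$ on the segment outside a set of length at most $4\eta$.

Finally, $|a|,|b|\le e^{Kk}$ on $|s|\le r_0$. The identities $R=\Delta/(\delta a^2)$ and $1/R=\Delta/(\delta b^2)$ give the two bounds.
\end{proof}

We prove (\ref{eq:upper}) by applying the argument principle to $1-\Phi$ on a thin rectangle.

\emph{Two rational functions.} For a rational function $h$,
\[
\frac{d}{ds}\ln\frac{h-Z}{h+Z}=Z\,\frac{2h'-h\,(Z^2)'/Z^2}{h^2-Z^2}.
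\]
Taking $h=Y+s/2$ and $h=s/2$ shows that $\Psi=(\Phi'/\Phi)^2$ is rational of degree at most $Kk$, whatever the value of $N$. So is $J=R+1/R$. Neither function is constant, because $R$ and $\Phi$ have zeros of finite positive order at infinity.

A nonconstant rational function of degree $n$ is identically real on at most one line of a given direction, since reflection in two parallel lines would make it periodic. On any other line it is real at no more than $2n$ points.

\emph{The rectangle.} Put
\[
H=\sqrt{k/N},\qquad S_0=\frac{c\,(k+d)}{4N}\Big(\ln\frac Nk+K_2\Big),
\]
with $K_2$ to be fixed below. Consider the rectangle $|\Re s|\le S$, $|\Im s|\le H'$, where $S\in[S_0,S_0+1/N]$ and $H'\in[H,2H]$. Given $K_2$, a large $K_0$ ensures that $S\le H/20$ and that the rectangle lies in $|s|<r_0$.

By avoiding finitely many values of $S$ and $H'$, we arrange that $\Phi\ne0,1,\infty$ on the boundary and that neither $\Psi$ nor $J$ is identically real on a side.

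On the rectangle $N|s|^2\le5k$, so (\ref{eq:theta}) gives
\[
\big|\ln|\Phi|-\ln|R|+2N\Re s/c\big|\le Kk,
\]
where $K$ does not depend on $K_2$. Apply Lemma~\ref{lem:small} with $\eta=H/16$, and fix $K_2$ large enough. Then $|\Phi|>1$ on the left side and $|\Phi|<1$ on the right side, in each case outside a set of length at most $H/4$.

\emph{The winding number.} At a stationary point of $\ln|\Phi|$ along a side, $\Phi'/\Phi$ is real or purely imaginary, so $\Psi$ is real. By Rolle's theorem, $|\Phi|=1$ at no more than $Kk$ boundary points. Also $R$ is real at no more than $Kk$ boundary points, because $J$ is real at each of them. These points and the corners divide the boundary into at most $Kk$ arcs.

On an arc with $|\Phi|\le1$, the argument of $1-\Phi$ changes by at most $\pi$. On an arc with $|\Phi|\ge1$, write
\[
1-\Phi=-R\,e^{-2N\theta}(1-1/\Phi).
\]
There the argument changes by the increment of $-2N\Im\theta$, with an error of at most $2\pi$.

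Arcs of the second kind have total length at least $7H/4$ on the left side, which is traversed downwards. On the other three sides their total length is at most $H/4+4S\le9H/20$. By (\ref{eq:near}), the total change of the argument is at least
\[
\frac{2N}{c}\Big(\frac34\cdot\frac{7H}{4}-\frac54\cdot\frac{9H}{20}\Big)-Kk=\frac{3\sqrt{Nk}}{2c}-Kk .
\]
This is positive for large $K_0$. Hence $1-\Phi$ has a zero in the rectangle, which by (\ref{eq:chi}) is a closed-loop pole. So $\sigma(N,Y)\le S$, and (\ref{eq:upper}) follows. \qed

\section{Construction of the absorber}
\label{app:design}

\begin{lemma}
\label{lem:design}
There is a positive integer $g$ such that, whenever $k>g$, some absorber of order at most $m$ has a reflection coefficient that is analytic on $\Pi$ and satisfies $|R(s)|\le|s/(s+\rho)|^{k-g}$ there.
\end{lemma}

\begin{proof}
The variable $z=s/(s+\rho)$ maps $\Pi\cup\{\infty\}$ onto $|z|\le1$ and sends $s=\infty$ to $z=1$. Put $f(z)=Z/(s+\rho)$. Then $f(1)=1/2$, and $f^2=T_1/T_2$ with real polynomials of degree at most $d_1=d+2$. Fix $1<r_1<r_2$ such that $f$ is analytic and nonzero on $|z|\le r_2$.

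\emph{Step 1: Pad\'e approximation.} For $n\ge0$, choose real polynomials $P_1,Q_1$ of degree at most $n$, not both zero, with $P_1-Q_1f=O(z^{2n+1})$. The product
\[
T_2\,(P_1-Q_1f)(P_1+Q_1f)=T_2P_1^2-T_1Q_1^2
\]
is a polynomial of degree at most $2n+d_1$, and it is nonzero by (A3). Hence $P_1+Q_1f$ has at most $d_1-1$ zeros in $|z|\le r_2$.

\emph{Step 2: cancellation of the spurious poles.} Take as interpolation nodes the zeros of $P_1+Q_1f$ in $|z|\le r_1$ with their multiplicities, one further node at $z=1$, and $j$ further nodes at $z=0$. Let $t$ be the Hermite interpolation polynomial of $f$ at these nodes. It is real and has degree less than $j+d_1$.

If $\omega$ is the nodal polynomial, then
\[
f(z)-t(z)=\frac1{2\pi\jmath}\oint_{|\zeta|=r_2}\frac{\omega(z)f(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta .
\]
So $|f-t|\le K(r_1/r_2)^j$ on $|z|\le r_1$. Fix $j$, independently of $n$, so that $t+f\ne0$ on this disc, and put
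\[
R=\frac{P_1-Q_1f}{P_1+Q_1f}\cdot\frac{t-f}{t+f}.
\]
Then $R$ is analytic on $|z|\le r_1$, $R=O(z^{2n+1})$ and $R(1)=0$.

Multiplying out gives $R=(P_2-Q_2f)/(P_2+Q_2f)$ with
\[
P_2=T_2P_1t+T_1Q_1,\qquad Q_2=T_2(P_1+Q_1t).
\]
Both have degree at most $n+d_2$, where $d_2=j+2d_1$. Also $Q_2\not\equiv0$, since $R\not\equiv1$. Thus $R$ is the reflection coefficient of
\[
Y=(s+\rho)\frac{P_2}{Q_2}-\frac s2=\frac{\rho}{1-z}\Big(\frac{P_2}{Q_2}-\frac z2\Big).
\]
The quotient $P_2/Q_2=f(1+R)/(1-R)$ equals $1/2$ at $z=1$. Hence $Y$ is proper, and its order is at most $n+d_2+1$.

\emph{Step 3: $|R|\le1$ for large $n$.} Consider
\[
J=R+\frac1R=2\,\frac{T_2P_2^2+T_1Q_2^2}{T_2P_2^2-T_1Q_2^2}.
\]
Numerator and denominator have degree at most $2n+d_3$, where $d_3=2d_2+d_1$, and the denominator is divisible by $z^{2n+1}$. So $J$ has at most $d_3$ poles on the Riemann sphere apart from $z=0$. Choose $r\in[1,r_1]$ that differs from the modulus of each of them by at least $(r_1-1)/(2d_3+1)$.

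Write $z^*=r^2/\bar z$. Let $B$ be the Blaschke product of the disc $|z|\le r$ whose zeros are the points $w^*$, where $w$ runs, with multiplicity, over the poles of $J$ in $r<|w|\le\infty$. By the choice of $r$, $|B'|\le K$ on $|z|=r$.

Let $\Gamma(w)$ be the logarithm of the larger modulus of the roots of $\zeta^2-w\zeta+1$. This is the Green function of the complement of $[-2,2]$. It is subharmonic in $\mathbb C$, and $\Gamma(w)-\ln|w|$ is harmonic near infinity. The function $v=\Gamma(J)$ is defined on the whole sphere and equals $\big|\ln|R|\big|$ on a neighbourhood of the disc $|z|\le r_1$. Consequently,
\[
u(z)=\ln|R(z)|+v(z^*)+\ln|B(z)|-(2n+1)\ln\frac{|z|}{r}
\]
is subharmonic in $|z|<r$. Indeed, the zeros of $B$ cancel the singularities of $v(z^*)$, and the zero of $R$ cancels that of the last term. On $|z|=r$ we have $u=2\max\{\ln|R|,0\}$.

Suppose that the maximum of $|R|$ on $|z|=r$ exceeds one, and let it be attained at $z_0$. Then $u$ attains its maximum over the disc at $z_0$, so its outward radial derivative there is nonnegative. Near $z_0$ we have $v=\ln|R|$, and the radial derivatives of $\ln|R(z)|$ and $\ln|R(z^*)|$ cancel at $z_0$. Therefore
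\[
0\le|B'(z_0)|-\frac{2n+1}{r}.
\]
This is false for all $n\ge n_0$, where $n_0$ depends only on $M$. For such $n$, $|R|\le1$ on $|z|\le r$, and the Schwarz lemma gives $|R|\le|z|^{2n+1}$ on $|z|\le1$.

It remains to take $n=m-d_2-1$ and $g=2n_0+2d_2+2$.
\end{proof}

We now prove parts ii) and iii) of Theorem~\ref{th:1}. For $k>g$, let $Y_m$ be the absorber of Lemma~\ref{lem:design}. For $k\le g$, let $Y_m=c$, whose reflection coefficient has no pole in $\Re s\ge0$ and vanishes at $0$ and at $\infty$. After decreasing $\varepsilon$ if necessary, in both cases $R$ is analytic and
\begin{equation}
|R(s)|\le K\Big|\frac{s}{s+\rho}\Big|^{\nu}\quad\text{for }\Re s\ge-\varepsilon .
\label{eq:Rbound}
\end{equation}

Put $\sigma=\frac{c\nu}{4N}\big(\ln\frac Nk-K_3\big)$ with $K_3>0$. Given $K_3$, a large $K_0$ ensures that $0<\sigma\le\varepsilon$. Since $(\ln x)^2\le x$ for $x\ge1$, we also have $N\sigma^2\le c^2\nu$.

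For $\Re s\ge-\sigma$ and $|s|\le r_0$, (\ref{eq:near}) and (\ref{eq:Rbound}) give
\begin{align*}
|\Phi|&\le K\Big(\frac{2|s|}{\rho}\Big)^{\nu}e^{-N\tau|s|^2/(2c)}\,e^{2N(\sigma+\tau\sigma^2)/c}\\
&\le\Big(\frac{K\nu}{N}\Big)^{\nu/2}e^{2N\sigma/c}\le\big(Ke^{-K_3}\big)^{\nu/2}.
\end{align*}
The second line follows by maximizing over $|s|$. Fix $K_3$ so that the last expression is at most $1/2$. For $\Re s\ge-\sigma$ and $|s|\ge r_0$, (\ref{eq:far}) gives $|\Phi|\le Ke^{-2N\varepsilon}\le1/2$ when $K_0$ is large.

No factor of (\ref{eq:chi}) therefore vanishes in $\Re s\ge-\sigma$. In the closed right half-plane, $|G|\le1$, $|1-\Phi|\ge1/2$ and $|R|\le K$, and the function $1/(1+G)=(Z+s/2)/(2Z)$ is bounded. So (\ref{eq:T}) is bounded by a constant $K$. Finally, choose $K_1$ larger than all the constants needed in i)--iii), and enlarge $K_0$ so that $K_0>e^{K_1}$. \qed

\section{The optimum at a fixed regular order}
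\label{app:fixed}
In this appendix, constants may depend on $m$, and $H=\sqrt{c/(\tau N)}$. By (\ref{eq:theta}), uniformly for bounded $s/H$,
\begin{equation}
G(s)^{2N}=e^{-2Ns/c}\,e^{(s/H)^2}\,(1+o(1)).
\label{eq:gauss}
\end{equation}

Let $(p^\circ,q^\circ)$ be the Pad\'e pair, scaled so that $a^\circ(0)=1$. The real pairs $(p,q)$ of degree at most $m$ form a space of dimension $k+1$. Let $\mathcal T(p,q)$ be the Taylor polynomial of degree $k$ of $b=p-qY_*$. Then $\mathcal T(p^\circ,q^\circ)=\gamma s^k$.

If $b=O(s^k)$, then $pq^\circ-qp^\circ=bq^\circ-qb^\circ$ is $O(s^k)$ and has degree less than $k$, so it vanishes. By coprimality, $(p,q)$ is a constant multiple of $(p^\circ,q^\circ)$. In particular, $\mathcal T$ is a linear isomorphism.

\emph{Lower bound.} Let $P$ be a real odd monic polynomial of degree $k$, and let $E=\max_y|P(y)|e^{-y^2}$. Taking the real and odd parts of a minimizer shows that $E=E_k$ is possible. The polynomial $\hat P(\zeta)=\jmath^kP(\zeta/\jmath)$ is real and monic. Define
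\[
(p_N,q_N)=\mathcal T^{-1}\big(\gamma H^k\hat P(s/H)\big).
\]
These pairs tend to $(p^\circ,q^\circ)$, so for large $N$ they define absorbers of order $m$.

The functions $a_N/(s+\rho)^{m+1}$ converge uniformly on $\Pi$. Their limit has no zero in $\Re s\ge0$ or at infinity. Hence the $R_N$ are analytic and uniformly bounded on a fixed half-plane $\Re s\ge-\varepsilon'$, where $0<\varepsilon'\le\varepsilon$. Moreover, $b_N=\gamma H^k\hat P(s/H)+O(s^{k+1})$, uniformly in $N$.

Fix $0<\lambda<1/E$, and define $\sigma$ by $|\gamma|H^ke^{2N\sigma/c}=\lambda$. Then $\sigma=O((\ln N)/N)=o(H)$. On the line $s=-\sigma+\jmath Hy$, three estimates hold:
\begin{itemize}
\item $|\Phi|\to\lambda|P(y)|e^{-y^2}$ locally uniformly in $y$, by (\ref{eq:gauss});
\item $|\Phi|\le K(1+|y|)^ke^{-y^2/2}$ where $|s|\le r_0$, by (\ref{eq:near});
\item $|\Phi|\le Ke^{-2N\varepsilon}$ elsewhere, by (\ref{eq:far}).
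\end{itemize}
For large $N$, therefore, $\sup|\Phi|<1$ on this line and, by the maximum principle, to the right of it. So the margin is at least $\sigma$. Letting $\lambda\uparrow1/E$ gives the lower bound in (\ref{eq:fixed}), with $E$ in place of $E_k$.

\emph{Upper bound.} Take any absorbers of order at most $m$ along a sequence $N\to\infty$, and scale the pairs $(p_N,q_N)$ to unit norm. It suffices to prove the upper bound along a subsequence, so we pass to subsequences freely.

By (A3), the linear map $(p,q)\mapsto a$ is injective. So for some $l$, the Taylor coefficients of $a$ up to degree $l$ determine $(p,q)$. With $a_{N,i}$ and $b_{N,i}$ denoting Taylor coefficients, put
\[
\kappa_N^a=\max_{i\le l}|a_{N,i}|H^i,\qquad
\kappa_N^b=\max_{i\le k}|b_{N,i}|H^i .
\]
Then $H^l/K\le\kappa^a_N\le K$ and $H^k/K\le\kappa^b_N\le K$. Along a subsequence, $a_N(H\zeta)/\kappa_N^a$ and $b_N(H\zeta)/\kappa_N^b$ converge locally uniformly to nonzero polynomials. Put $\kappa_N=\kappa_N^b/\kappa_N^a$, and note that $|\ln\kappa_N|=O(\ln N)$. There are two cases.

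If $\kappa_N/H^k\to\infty$, choose a real $y$ such that neither limit polynomial vanishes at $\jmath y$.

If $\kappa_N/H^k$ is bounded, then $\kappa_N^b=O(H^k)$, so $b_{N,i}\to0$ for $i<k$. Along a subsequence, the pairs therefore converge to a nonzero multiple of $(p^\circ,q^\circ)$, and $R_N(H\zeta)/(\gamma H^k)$ converges locally uniformly to a monic polynomial $\hat P$ of degree $k$. Choose a real $y$ that maximizes $|\hat P(\jmath y)|e^{-y^2}$. This maximum is at least $E_k$.

In both cases put $\Xi_N=R_N(\jmath Hy)\,e^{-y^2}$. Then
\[
\big|\ln|\Xi_N|\big|=O(\ln N),\qquad\liminf\frac{|\Xi_N|}{|\gamma|H^k}\ge E_k .
\]
By (\ref{eq:gauss}), $\Phi(s)=\Xi_Ne^{-2Ns/c}(1+o(1))$ uniformly on the disc $|s-\jmath Hy|\le N^{-3/4}$.

The equation $\Xi_Ne^{-2Ns/c}=1$ has a solution $s_N$ with
\[
\Re s_N=\frac{c}{2N}\ln|\Xi_N|,\qquad|\Im s_N-Hy|\le\frac{\pi c}{N}.
\]
It lies within $O((\ln N)/N)$ of the centre of that disc. Hence $\Phi(s_N+w/N)\to e^{-2w/c}$ locally uniformly in $w$. By Hurwitz's theorem and (\ref{eq:chi}), there is a closed-loop pole at $s_N+o(1/N)$. The margin is thus at most
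\[
\frac{c}{2N}\big(-\ln(|\gamma|H^kE_k)+o(1)\big),
\]
which completes the proof of (\ref{eq:fixed}).

For the Pad\'e absorber itself, both arguments apply with $\hat P(\zeta)=\zeta^k$, and $\max_y|y|^ke^{-y^2}=(k/(2e))^{k/2}$. \qed

\begin{thebibliography}{20}

\bibitem{Barooah2009}
P.~Barooah, P.~G. Mehta, J.~P. Hespanha, Mistuning-based control design to improve closed-loop stability margin of vehicular platoons, IEEE Transactions on Automatic Control 54~(9) (2009) 2100--2113.

\bibitem{Becker2020}
S.~Becker, A.~Menegaki, The optimal spectral gap for regular and disordered harmonic networks of oscillators, arXiv:2009.06572.

\bibitem{Druskin2016}
V.~Druskin, S.~G\"uttel, L.~Knizhnerman, Near-optimal perfectly matched layers for indefinite Helmholtz problems, SIAM Review 58~(1) (2016) 90--116.

\bibitem{Engquist1977}
B.~Engquist, A.~Majda, Absorbing boundary conditions for the numerical simulation of waves, Mathematics of Computation 31 (1977) 629--651.

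\bibitem{Gander2023}
M.~J. Gander, L.~Jakab\v{c}in, M.~Outrata, Domain truncation, absorbing boundary conditions, Schur complements, and Pad\'e approximation, Electronic Transactions on Numerical Analysis 59 (2023) 319--341.

\bibitem{Hao2011a}
H.~Hao, P.~Barooah, Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances, arXiv:1108.1409.

\bibitem{Hao2011b}
H.~Hao, P.~Barooah, On achieving size-independent stability margin of vehicular lattice formations with distributed control, arXiv:1108.1844.

\bibitem{Herman2016}
I.~Herman, S.~Knorn, A.~Ahl\'en, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, arXiv:1604.00868.

\bibitem{Herman2014}
I.~Herman, D.~Martinec, Z.~Hur\'ak, M.~\v{S}ebek, Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry, arXiv:1410.3943.

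\bibitem{Herman2015}
I.~Herman, D.~Martinec, J.~J.~P. Veerman, Transients of platoons with asymmetric and different Laplacians, arXiv:1504.06075.

\bibitem{Higdon1986}
R.~L. Higdon, Absorbing boundary conditions for difference approximations to the multi-dimensional wave equation, Mathematics of Computation 47 (1986) 437--459.

\bibitem{Hurak2015}
Z.~Hur\'ak, Traveling waves and scattering in control of chains, Czech Technical University in Prague, 2015.

\bibitem{Martinec2013}
D.~Martinec, I.~Herman, Z.~Hur\'ak, M.~\v{S}ebek, Wave-absorbing vehicular platoon controller, European Journal of Control 20 (2014); arXiv:1311.2095.

\bibitem{Martinec2016}
D.~Martinec, I.~Herman, M.~\v{S}ebek, A travelling wave approach to a multi-agent system with a path-graph topology, arXiv:1410.0474.

\bibitem{OConnor2007}
W.~J. O'Connor, Wave-based analysis and control of lump-modeled flexible robots, IEEE Transactions on Robotics 23~(2) (2007) 342--352.

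\bibitem{Polya1928}
G.~P\'olya, Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete, Sitzungsberichte der Preussischen Akademie der Wissenschaften (1928) 228--232.

\bibitem{Stahl1996}
H.~Stahl, Diagonal Pad\'e approximants to hyperelliptic functions, Annales de la Facult\'e des Sciences de Toulouse, special issue (1996) 121--193.

\bibitem{Stahl1998}
H.~Stahl, Spurious poles in Pad\'e approximation, Journal of Computational and Applied Mathematics 99 (1998) 511--527.

\bibitem{Trefethen1986}
L.~N. Trefethen, L.~Halpern, Well-posedness of one-way wave equations and absorbing boundary conditions, Mathematics of Computation 47 (1986) 421--435.

\bibitem{Zworski1987}
M.~Zworski, Distribution of poles for scattering on the real line, Journal of Functional Analysis 73 (1987) 277--296.

\end{thebibliography}

\end{document}
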